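# Batched Multi-Armed Bandits with Covariates and an Unknown Number of Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Index models are used in contextual bandits to escape the curse of dimensionality. A policy that assumes too few indices, however, can suffer linear regret. We show that neither the number of indices nor their directions need to be known.

Consider Lipschitz rewards, an arbitrary covariate distribution on a ball in $\mathbb R^d$, and a margin parameter $\alpha\in[0,1]$. One policy with $O(d\log\log T)$ batches has regret $\tilde O(T^{(r+1)/(r+2+\alpha)})$ whenever the rewards depend on $r$ linear combinations of the covariates, simultaneously for $r=1,\dots,d$. Up to logarithms, this cannot be improved by a policy that is told the index space. The guarantee is impossible for every $\alpha>1$ once $d$ is large.

Without a margin condition, we prove an oracle inequality for any finite family of partitions of the covariate space. We also determine, for every fixed number of batches, exactly which regret exponents are jointly attainable over $r$. No pilot estimate, monotonicity, density bound or signal-strength condition is required.

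## 1. Introduction

In a multi-armed bandit with covariates, a learner sees a context, chooses one of $K$ arms, and observes only that arm's reward. In clinical trials and similar applications, rewards return in a few batches. If the mean rewards are only known to be Lipschitz in $d$ covariates, the minimax regret exponent tends to one as $d$ grows [2, 3]. Arya and Song [1] avoid this by assuming that all arms depend on one shared linear index. Their BIDS algorithm bins the contexts along that index.

This leaves the user with a gamble. A single-index policy can fail completely if a second direction matters, while a fully nonparametric policy is needlessly slow if it does not. In regression, one would validate the smaller model. In a bandit, a policy that trusts the smaller model soon stops pulling the arms that would expose its mistakes. Model selection for general contextual bandits has an unavoidable price for this reason [4].

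For the number of indices, the price turns out to be only polylogarithmic. The reason can be seen from a rough calculation. Suppose the rewards hide features of height $h$ on $N$ cells. Learning them takes about $N/h^2$ observations, but detecting them takes only $\sqrt N/h^2$, because residuals in the same cell are correlated. Each exploratory pull costs about $h$, so detection costs $\sqrt N/h$. At the critical height $h=\sqrt{N/T}$, this equals $\sqrt T$ *for every $N$*. The pulls need not be aimed at particular cells, so the same pulls can test every candidate subspace.

**Our Contributions.**

- **BAIS algorithm.** *Batched Audited Index Selection* sets its exploration level through a lack-of-fit audit. The audit overstates the error of an estimate by at most a constant factor, whatever partition it uses. It detects the error when the partition is right.
- **Adaptation to the number of indices.** For $\alpha\le1$, one policy attains the known-subspace minimax rate for all $r$ (Theorem 4.5). The range of $\alpha$ is sharp (Theorem 4.1).
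- **Model selection without a model.** For arbitrary bounded rewards, BAIS competes with the best partition in any finite family. Its regret is $\tilde O(\sqrt{NT}+Tb)$ if that partition has $N$ cells and approximation error $b$ (Corollary 4.3).
- **The cost of few batches.** For $\alpha=0$ and every $M$, we find all attainable vectors of regret exponents. The only polynomial cost of not knowing $r$ is that all values of $r$ must share a batch grid (Theorem 4.4).

**Related literature.** Without a pilot direction, the bound in [1] is at least of order $T^{2/3}$ and assumes an index estimator with a parametric rate. Ma and Cai [5] obtain optimal single-index rates under rank monotonicity and design conditions. Dey, Bhore and Ghosh [6] allow non-monotone links using a Stein estimator, and [7] treats monotone links with several indices. Li, Chen and Hong [8] select relevant coordinates under a signal-strength condition. To our knowledge, no earlier policy is simultaneously minimax over the number of indices.

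Foster, Krishnamurthy and Luo [9] introduced the idea that model selection in bandits should exploit the gap between testing and learning, building on [10]. For nested linear classes they obtain $\tilde O(T^{2/3}d_*^{1/3})$, where $d_*$ is the dimension of the smallest correct class. They later asked when the oracle rate is attainable [11]. Regret balancing [12], tuned to give $\sqrt T$ on the smallest model, pays $N\sqrt T$ in place of $\sqrt{NT}$. The overhead in [13] depends on how badly the smaller models are misspecified. Corollary 4.3 gives the oracle rate for piecewise constant models. It is consistent with [4], because every model pays a power of the logarithm of the family's size.

Our sampling rule is a form of inverse gap weighting [14, 15]. The audit combines ideas from replicate-based and kernel specification tests [16, 17] with a median of U-statistics [18]. Test 1 below is in the spirit of minimum distance estimation [19].

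## 2. Problem Setup

The vectors $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})$ are i.i.d., with $K\ge2$. The context $X_t$ has an unknown law $\mathbb P_X$ on the unit ball $\mathcal X\subset\mathbb R^d$, and $Y_t^{(k)}\in[0,1]$. Write
$$g(x,k)=\mathbb E[Y_t^{(k)}\mid X_t=x],\qquad \Delta(x,k)=\max_{k'}g(x,k')-g(x,k).$$

An $M$-batch policy fixes $0=t_0<\dots<t_M=T$ in advance. As in [20], its action $A_t$ may use the contexts seen so far, the rewards of completed batches, and independent randomness. Its regret is $\mathcal R_T=\mathbb E\sum_{t\le T}\Delta(X_t,A_t)$. When we specify batch lengths whose sum exceeds $T$, play stops at time $T$.

**Assumption 1 ($r$ indices).** There are $U_0\in\mathbb R^{d\times r}$ with orthonormal columns and $L$-Lipschitz functions $\phi_k$ such that $g(x,k)=\phi_k(U_0^\top x)$ for all $x,k$.

**Assumption 2 (Margin).** $\mathbb P_X(0<\Delta(X,k)\le\delta)\le D_0\delta^\alpha$ for all $k$ and $\delta>0$.

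Fix $L,D_0\ge1$, and let $\mathcal P(r,\alpha)$ be the class of instances satisfying both assumptions. These classes increase with $r$. The case $r=1$ is the reward model of [1], and $r=d$ allows every $L$-Lipschitz reward. Assumption 2 is vacuous for $\alpha=0$. As in [1], the learner knows $L$ and $\alpha$.

For general $g$, let $b_r$ be its sup-norm distance to the functions satisfying Assumption 1. This distance is attained, by compactness. Put
$$H_r=T^{-1/(r+2+\alpha)},\qquad R_r=T^{(r+1)/(r+2+\alpha)}=TH_r^{1+\alpha}=H_r^{-(r+1)}.$$

**Remark 2.1.** We impose no density condition. With a known index and a projected density bounded below, [1] obtains the exponent $(2-\alpha)/3$, which is smaller than $2/(3+\alpha)$ when $\alpha>0$. We do not claim that faster rate. The density condition already fails for the uniform law on a ball with $d\ge2$. Our exponents correspond to the mild density regime of [21].

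## 3. BAIS Algorithm for an Unknown Number of Indices

Let $\mathcal Z=\mathcal X\times[K]$ and $\mu=\mathbb P_X\otimes\mathrm{Unif}[K]$. Let $\mathcal D=\{2^{-j}:j\in\mathbb Z\}\cap[1/T,1]$, and let $\lceil a\rceil_{\mathcal D}$ be the least element of $\mathcal D$ that is at least $\min(a,1)$. For an estimate $f:\mathcal Z\to[0,1]$, put $\Delta_f(x,k)=\max_{k'}f(x,k')-f(x,k)$.

### 3.1 Background on inverse gap weighting

For $w\in\mathcal D$, define
$$u(z)=\lceil\max\{w,\Delta_f(z)\}\rceil_{\mathcal D},\qquad p(z)=\big(w/u(z)\big)^{1+\alpha}.$$
Note that $w\le u\le\max\{w,2\Delta_f\}$.

The rule $\pi(f,w)$ draws an arm $k$ uniformly and sets $Z_t=(X_t,k)$. With probability $p(Z_t)$ it pulls $k$ and records the reward $Y_t$; we call this round a *probe*. Otherwise it pulls a maximizer of $f(X_t,\cdot)$ and ignores the reward.

We divide each batch into quarters Q1–Q4, putting any leftover rounds in Q4.

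### 3.2 Index-based partitions and the audit

Let $\Pi$ be a finite family of finite measurable partitions of $\mathcal X$, including the trivial partition. A partition $\mathcal C$ with $|\mathcal C|$ parts induces $K|\mathcal C|$ *cells* $C\times\{k\}$ in $\mathcal Z$. Let $\operatorname{osc}(\mathcal C)$ be the largest oscillation of $g$ on a cell. For a sufficiently large universal constant $C_0$, set
$$\ell=\Big\lceil C_0\log\Big(KT\sum_{\mathcal C\in\Pi}|\mathcal C|\Big)\Big\rceil .$$

**The index family.** For $r\le d$, let $\mathcal U_r$ be a $1/(4LT)$-net, in operator norm, of the $d\times r$ matrices with orthonormal columns. We may take $|\mathcal U_r|\le(9LT)^{dr}$. For $U\in\mathcal U_r$ and $\epsilon\in\mathcal D$, the partition $\mathcal C_{U,\epsilon}$ bins $U^\top x$ into cubes of side $\epsilon/(2L\sqrt r)$. Then
$$|\mathcal C_{U,\epsilon}|\le C_{r,L}\,\epsilon^{-r},\qquad \operatorname{osc}(\mathcal C_{U_*,\epsilon})\le\epsilon+2b_r,\tag{3.1}$$
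where $U_*$ is the net point nearest to a matrix $U_0$ attaining $b_r$. Indeed, two contexts in one bin satisfy $\|U_0^\top(x-x')\|\le\epsilon/(2L)+1/(2LT)\le\epsilon/L$. These partitions, together with the trivial one, form the *index family*. For this family, $\ell=O(d^2\log(KLT))$.

**The audit.** The audit takes an estimate $f$, a set $S\subset\mathcal Z$ on which the probe probability is a constant $\rho$, a partition $\mathcal C$, and $\eps=\epsilon\in\mathcal D$. It uses $n$ rounds of play and $m$ further independent contexts.

Let $\hat\mu$ be the product of the empirical law of those $m$ contexts and $\mathrm{Unif}[K]$. A *piece* is the intersection of $S$ with a cell. A piece $C$ is *heavy* if $\hat\mu(C)\ge\ell/m$, and *light* otherwise.

For two rounds that are probes in the same heavy piece $C$, put
$$W=f(Z)-Y,\qquad W'=f(Z')-Y',\qquad \delta=\big(f(Z)-f(Z')\big)\,1\{|f(Z)-f(Z')|>4\epsilon\},$$
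$$\kappa=\frac{WW'+\delta\,(W-W'-\delta/2)}{\rho^2\,\hat\mu(C)}.\tag{3.2}$$
For all other pairs, put $\kappa=0$. The first term detects a nonzero mean residual in a piece. The second detects variation of $f$ within a piece that the rewards do not share.

Form $\ell$ disjoint groups of $\lfloor n/\ell\rfloor$ rounds. Average $\kappa$ over the pairs in each group, and let $\mathsf m$ be a median of these averages. The audit returns
$$\hat V(f,S,\mathcal C,\epsilon)=(\mathsf m-\sigma)_+,\qquad \sigma=\frac{C_1\ell\sqrt{K|\mathcal C|}}{n\rho},$$
where $C_1$ is a sufficiently large universal constant. If $n<2\ell$, it returns $0$.

### 3.3 Selection without a margin condition

Here $\alpha=0$. The batch lengths satisfy $4\le n_i\le n_{i+1}\le\min\{n_i^2,T\}$ and $\sum_{i\le M}n_i\ge T$. Put $n_{M+1}=n_M$ and $\eta_i=\sqrt{n_{i+1}}/n_i\le1$. A *candidate* is an estimate together with a weight $v:\mathcal Z\to\mathcal D$.

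**Algorithm 1.** The state consists of a candidate $(f,v)$, a width $w$, and sets $\Lambda_{\mathcal C}\subset\mathcal Z$ for $\mathcal C\in\Pi$. Initially $f\equiv0$, $v\equiv1$, $w=1$ and $\Lambda_{\mathcal C}=\emptyset$. Play $\pi(f,w)$ in batch 1. After batch $i<M$, let $u,p$ belong to the current state, and proceed as follows.

1. For each $\mathcal C\in\Pi$ and $h\in\mathcal D$, list these candidates.
   - *Old:* $\big(f,\max\{v,u,h,1_{\Lambda_{\mathcal C}}\}\big)$.
   - *New*, if $\eta_i\le h\le w$: $(f_{\mathcal C},h/p)$. Here $f_{\mathcal C}$ averages the Q2 probe rewards in each cell, and is $0$ on empty cells.
2. Given a set of contexts, define SELECT as follows. Using Q3 for the audits, minimize
$$\hat J(f',v')=\int(v'-2\Delta_{f'})_+\,d\hat\mu+\sum_S\frac1{v'(S)}\max_{\mathcal C,\epsilon}\hat V(f',S,\mathcal C,\epsilon)$$
over the list. The sum runs over the joint level sets $S$ of $(p,v')$. Return the minimizer, the width $\lceil\max\{\hat J,\eta_{i+1}\}\rceil_{\mathcal D}$, and, for each $\mathcal C$, the union $\Lambda_{\mathcal C}$ of the minimizer's light pieces.
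3. Run SELECT with the Q4 contexts of batch $i$. Play the resulting rule in Q1 of batch $i+1$.
4. Run SELECT again with the Q1 contexts of batch $i+1$. Make its output the new state, and play that rule in Q2–Q4.

Step 4 uses no rewards from the current batch. Its larger sample of contexts lets the audit see finer partitions.

### 3.4 Selection under a margin condition

Use the index family. Define $\lambda_j$ and $n_j$ by
$$\lambda_j^{1+\alpha}=T^{(4/5)^{j-1}/2},\qquad n_j=\lceil T/\lambda_j^{1+\alpha}\rceil.$$
Stage $j$ consists of $d$ batches of length $n_j$. The horizon is reached after $O(\log\log T)$ stages.

**Algorithm 2.** Start with the guess $r=1$ and $f_1\equiv0$. In each batch of stage $j$, play $\pi(f_j,w)$ with $w=\lceil16\lambda_jH_r\rceil_{\mathcal D}$. If $f_{j+1}$ is still undefined when the batch ends, proceed as follows.

1. **Fit.** For each $U\in\mathcal U_r$, let $f_U(z)$ average the Q2 probe rewards in the cell of $\mathcal C_{U,\epsilon}$ containing $z$. Use the least $\epsilon\in\mathcal D$ for which this cell has at least $\ell/\epsilon^2$ probes. If there is none, put $f_U(z)=0$.
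2. **Test 1.** Require
$$\sum_{\text{Q3 probes }t}1_G(Z_t)\big\{o\,(f_U(Z_t)-Y_t)-2\epsilon\big\}\le\ell^2\epsilon^{-1-r'}$$
for all $r'\ge r$, $U'\in\mathcal U_{r'}$, $\epsilon\in\mathcal D$, $o\in\{\pm1\}$, and all sets $G$ that have the form $\{of_U>\theta_C\}$ on each cell $C$ of $\mathcal C_{U',\epsilon}$, with $\theta_C\in\epsilon\mathbb Z$.
3. **Test 2.** Let $S_u=\{z:u(z)=u\}$. Using the Q3 rounds and Q4 contexts, require
$$\hat V(f_U,S_u,\mathcal C,\epsilon)\le\ell^{3r+2}\,u^\alpha\,(u/R_r)^{2/(r+2)}$$
for all $u>w$, $\mathcal C$ and $\epsilon$.
4. If some $f_U$ passes both tests, take it as $f_{j+1}$. Otherwise replace $r$ by $\min\{r+1,d\}$.

If a stage accepts no estimate, put $f_{j+1}=f_j$.

The maximization in Test 1 separates over cells. With the index family, both algorithms therefore run in time polynomial in $T$ for fixed $d,K,L$. The exponent is of order $d^2$.

## 4. Regret bounds

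All proofs are in the Supplementary Material.

### 4.1 Fundamental limits

**Theorem 4.1.** Let $\alpha\ge0$. There is $c=c(d,\alpha)>0$ with the following properties.

(a) For every $r$ and every $M$-batch policy, even one that knows $U_0$ and $\mathbb P_X$,
$$\sup_{\mathcal P(r,\alpha)}\mathcal R_T\ \ge\ c\max_{i\le M}\ t_i\,(1+t_{i-1})^{-\frac{1+\alpha}{r+2+\alpha}}\ \ge\ cR_r .$$

(b) If $d\ge2$, every policy that is not told $U_0$, including a fully sequential one, satisfies
$$\sup_{\mathcal P(1,\alpha)}\mathcal R_T\ \ge\ c\,T^{\frac{d+1}{2(d+1+\alpha)}}.$$

Part (a) uses the standard hypercube argument of [3, 21], and part (b) uses a star construction as in [22]. The bound in (b) exceeds $R_1$ by a power of $T$ when $(d+1)(\alpha-1)>4\alpha$. Hence the rates $R_r$ cannot be attained in all dimensions for any $\alpha>1$.

### 4.2 Regret upper bounds

**Regret analysis without a margin condition.** Define
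$$\psi(n)=\min_{\mathcal C\in\Pi}\Big\{\sqrt{|\mathcal C|/n}+\operatorname{osc}(\mathcal C)\Big\}.$$

**Theorem 4.2.** For every family $\Pi$, every instance, and every grid allowed in Section 3.3, Algorithm 1 satisfies
$$\mathcal R_T\le C_K\,\ell^3\Big[n_1+\sum_{i<M}n_{i+1}\Big(\psi(n_i)+\frac{\sqrt{n_{i+1}}}{n_i}\Big)\Big],$$
where $C_K$ depends only on $K$.

**Corollary 4.3.** Let $T\ge16$ and $n_i=\lceil T^{1-(2/3)^{i-1}/2}\rceil$. Algorithm 1 uses $O(\log\log T)$ batches, and
$$\mathcal R_T\le C_K\,\ell^3\log\log T\cdot\min_{\mathcal C\in\Pi}\Big\{\sqrt{|\mathcal C|T}+T\operatorname{osc}(\mathcal C)\Big\}.$$
For the index family, the minimum is at most $\min_{r\le d}\{C_{r,L}T^{(r+1)/(r+2)}+2Tb_r\}$.

Thus an index model is useful even when it is only approximately correct. The ambient dimension enters this bound only through the polynomial factor $\ell^3$.

The next result concerns a fixed number of batches. Since the classes are nested, it suffices to consider nondecreasing target exponents.

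**Theorem 4.4.** Fix $M$ and $0<\theta_1\le\dots\le\theta_d$. Define
$$a_0=0,\qquad a_i=\min_{r\le d}\Big\{\theta_r+\frac{a_{i-1}}{r+2}\Big\}.$$

(a) If $a_M\ge1$, one policy with at most $M$ batches has regret $O(T^{\theta_r}\log^3T)$ on $\mathcal P(r,0)$ for every $r$.

(b) If $a_M<1$, there is $c>0$ such that, for large $T$, every $M$-batch policy has worst-case regret at least $T^{\theta_r+c}$ on some $\mathcal P(r,0)$. This remains true if $r$ and $U_0$ are revealed after the grid is chosen.

For example, with three batches the optimal single-index exponent is $9/13$. A policy can keep that exponent and attain $1-12/(13(r+2))$ for every $r$. None of these exponents can be lowered while keeping $9/13$.

**Regret analysis under a margin condition.**

**Theorem 4.5.** Let $\alpha\in[0,1]$ and $T\ge16$. Algorithm 2 uses $O(d\log\log T)$ prespecified batches. Simultaneously for all $r=1,\dots,d$,
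$$\sup_{\mathcal P(r,\alpha)}\mathcal R_T\le C\,(\log T)^{3r+3}\,T^{\frac{r+1}{r+2+\alpha}},$$
where $C$ depends only on $d,K,L,D_0,\alpha$.

**Remark 4.6.** At $r=1$ and $\alpha>0$, this improves on the $T^{2/3}$ term of the pilot-free bound in [1]. At $\alpha=1$, the same policy has regret $\tilde O(\sqrt T)$ on single-index instances and the minimax regret $\tilde O(T^{(d+1)/(d+3)})$ on unrestricted Lipschitz instances.

## 5. Conclusion

For Lipschitz rewards and arbitrary covariate distributions, a bandit policy can obtain the full minimax benefit of dimension reduction without being told that any reduction exists. This holds in every dimension exactly when $\alpha\le1$.

Several questions remain open: the exact fixed-$M$ trade-off for $\alpha>0$, adaptation at the faster rates available under density lower bounds, and computation when $d$ is large. Adaptation to $\alpha$ is a separate problem, known to be costly with few batches [20].

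---

# Supplementary Material

## SM1. A summary of notation

| Notation | Meaning |
|---|---|
| $e_f=f-g$ | error of an estimate |
| $\xi_f(x)=\max_k\big(\lvert e_f(x,k)\rvert-\Delta_f(x,k)/2\big)_+$ | the part of the error that can affect decisions |
| $dQ=p\,d\mu$ | sub-probability law of a probe |
| $\mathbb E_X$ | expectation over a fresh context |

In SM2.2, the constants hidden by $\lesssim$ depend only on $K$. Elsewhere they may depend on $d,K,L,D_0,\alpha$, and on $M$ in Theorem 4.4.

**The good event.** We apply Lemmas S2 and S3 and inequality (S6) conditionally, to objects that are independent of the data used in that application. Candidates are fixed by the end of Q2, and the Q3 rounds are independent of the contexts defining $\hat\mu$.

The number of applications is polynomial in $KT\sum_{\mathcal C}|\mathcal C|$, and each fails with probability at most $Ce^{-c\ell}$. For large $C_0$, all hold with probability at least $1-1/T$. The complement contributes at most $1$ to the regret, so the upper-bound proofs work on this event.

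## SM2. Proofs for Section 4

### SM2.1 Proof of Theorem 4.1

All rewards are Bernoulli, and arms $2,\dots,K$ have mean $1/2$.

**(a)** Fix $i$, and let $h=c_1(1+t_{i-1})^{-1/(r+2+\alpha)}$ with $c_1$ small. Choose $2h$-separated points $x_0,\dots,x_N$ in the unit ball of the first $r$ coordinates, with $N\asymp h^{-r}$. Give mass $h^\alpha/N$ to each $x_j$, $j\ge1$, and the rest to $x_0$.

For $\omega\in\{\pm1\}^N$, give arm 1 the mean $1/2+\omega_jh$ at $x_j$ and $1/2$ at $x_0$. These values extend to a $[0,1]$-valued 1-Lipschitz function of the first $r$ coordinates. Every positive gap equals $h$, and positive gaps have mass at most $h^\alpha$. The instance therefore lies in $\mathcal P(r,\alpha)$.

An action at time $t\le t_i$ uses rewards only from the first $t_{i-1}$ rounds. Flipping $\omega_j$ changes the law of the available history by a KL divergence of at most $Ct_{i-1}h^{2+\alpha}/N\le1/2$. By Pinsker's inequality, for uniform $\omega$, the action at $X_t=x_j$ is wrong with probability at least $1/4$. The average regret is thus at least $t_ih^{1+\alpha}/4$. Taking $i=M$ gives the last inequality in (a).

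**(b)** Let $h=c_1T^{-1/(d+1+\alpha)}$ with $c_1\le1/4$. By packing a spherical cap, choose $N\asymp h^{-(d-1)/2}$ unit vectors with $1/2\le x_i^\top x_j\le1-2h$ for $i\ne j$. Give each mass $h^\alpha/N$, and put the rest at the origin.

Let $\phi(t)=1/2-h\min\{1,2t_+\}$. In instance 0, arm 1 has mean $\phi(x_1^\top x)$. In instance $j\ge1$, it has mean
$$\phi(x_j^\top x)+(x_j^\top x-1+2h)_+.$$
All these instances lie in $\mathcal P(1,\alpha)$. On the support, instance $j$ differs from instance 0 only at $x_j$, where the mean rises from $1/2-h$ to $1/2+h$.

Let $\mathcal R^{(j)}$ be the regret in instance $j$. For some $j$, the expected number $\nu_j$ of pulls of arm 1 at $x_j$ in instance 0 is at most $\mathcal R^{(0)}/(hN)$. The KL divergence between the two histories is at most $Ch^2\nu_j$. If $\mathcal R^{(0)}\le c_2N/h$ for a small $c_2$, their total variation distance is at most $1/4$. Summing the error probabilities at $x_j$ then gives
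$$\mathcal R^{(j)}\ge h\Big(\frac{3Th^\alpha}{4N}-\nu_j\Big)\ge\frac{3Th^{1+\alpha}}{4N}-\mathcal R^{(0)}.$$
Hence some instance has regret $\gtrsim\min\{N/h,\,Th^{1+\alpha}/N\}\asymp T^{(d+1)/(2(d+1+\alpha))}$. ∎

### SM2.2 Proof of Theorem 4.2

Write $\psi_i=\ell^3\psi(n_i)$, and define
$$J(f,v)=\int\Big\{(v-2\Delta_f)_++\frac{e_f^2}{v}\Big\}\,d\mu .$$
Since $|e_f|\le v/4+e_f^2/v$,
$$\mathbb E_X\xi_f\le KJ(f,v).\tag{S1}$$

**Comparing $\hat J$ with $J$.** Every candidate $(f',v')$ listed after batch $i$ satisfies $pv'\ge\eta_i$. For a new candidate, $pv'=h\ge\eta_i$. For an old one, $pv'\ge pu=w\ge\eta_i$. There are at most $\ell^2$ joint level sets of $(p,v')$.

Lemmas S2(i) and S3(a) give
$$\hat J(f',v')\le4J(f',v')+\ell/m.\tag{S2}$$

Conversely, fix $\mathcal C$ and let $\epsilon=\lceil\operatorname{osc}(\mathcal C)\rceil_{\mathcal D}$. Let $\Lambda$ be the union of the light pieces, so that $\mu(\Lambda)\lesssim\ell^3|\mathcal C|/m$. Put $v^+=\max\{v',\epsilon,1_\Lambda\}$.

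Replacing $v'$ by $v^+$ increases the first term of $J$ by at most $\epsilon+\mu(\Lambda)$. On $\Lambda$ we have $e_{f'}^2/v^+\le1$. Off $\Lambda$,
$$e_{f'}^2/v^+\le2(|e_{f'}|-5\epsilon)_+^2/v'+50\epsilon .$$
Apply Lemma S3(b) on each level set, using $n\rho v'\gtrsim n_i\eta_i=\sqrt{n_{i+1}}$. Together with Lemma S2(i), this yields
$$J(f',v^+)\lesssim\hat J(f',v')+\operatorname{osc}(\mathcal C)+\ell^3\Big(\frac{|\mathcal C|}{m}+\sqrt{\frac{|\mathcal C|}{n_{i+1}}}\Big).\tag{S3}$$

The trivial partition gives $\psi\le2$, so a partition attaining $\psi(n)$ has $|\mathcal C|/n\le2\sqrt{|\mathcal C|/n}$. We use this in two ways.

- In Step 3, $m\asymp n_i$. The partition attaining $\psi(n_i)$ gives $J(f',v^+)\lesssim\hat J+\psi_i$.
- In Step 4, $m\asymp n_{i+1}$. The partition attaining $\psi(n_{i+1})$ gives $J(f',v^+)\lesssim\hat J+\psi_{i+1}$.

**Controlling the old candidates.** Let $(f,v,w)$ be the state used in Q2–Q4 of batch $i$. We claim that
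$$\text{some old candidate has }J\lesssim w+\psi_i,\quad\text{and hence}\quad\mathbb E_X\xi_f\lesssim w+\psi_i.\tag{S4}$$
If $w=1$, take $h=1$, for which $J\le2$. Otherwise the state was selected in Step 4 with $\hat J\le w$, so $J(f,v^+)\lesssim w+\psi_i$. The pair $(f,\max\{v^+,u\})$ is an old candidate. Its value of $J$ is larger by at most $w$, because $(u-2\Delta_f)_+\le w$. This proves (S4).

**Finding a good candidate.** We claim that some listed candidate satisfies
$$J\lesssim\psi_i+\eta_i.\tag{S5}$$
Let $h=\lceil\psi_i+\eta_i\rceil_{\mathcal D}$. If $w\le16Kh$, this follows from (S4).

Otherwise $\psi_i+\eta_i\le h<w/(16K)$. Take the new candidate $(f',v')=(f_{\mathcal C},h/p)$, with $\mathcal C$ attaining $\psi(n_i)$. By Lemma S2(ii),
$$\int\frac{e_{f'}^2}{v'}\,d\mu=\frac1h\int e_{f'}^2\,dQ\lesssim\frac1h\Big(\operatorname{osc}(\mathcal C)^2+\frac{\ell|\mathcal C|}{n_i}\Big)\lesssim h .$$
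Lemma S1(a) gives $\Delta_f\le4(\Delta_{f'}+\xi_{f'}+\xi_f)$. Since $v'=hu/w\le h+2h\Delta_f/w$,
$$(v'-2\Delta_{f'})_+\le h+\frac{\xi_{f'}}{2K}+\frac{8h}{w}\,\xi_f .$$
Integrating and using (S1) and (S4) gives $J(f',v')\le Ch+J(f',v')/2$. This proves (S5).

**Regret upper bound.** By (S2) and (S5), both calls to SELECT return a candidate with $\hat J\lesssim\psi_i+\eta_i$. By (S1) and (S3), its estimate has $\mathbb E_X\xi\lesssim\psi_i+\eta_i$. Its width is $\lesssim\psi_i+\eta_i+\eta_{i+1}$. None of the constants accumulates across batches.

Lemma S1(b) bounds the regret of batch $i+1$ by $Cn_{i+1}(\psi_i+\eta_i+\eta_{i+1})$. The terms $n_{i+1}\eta_{i+1}=\sqrt{n_{i+2}}$ are absorbed because $\sqrt{n_{j+1}}\le n_{j+1}\eta_j$ for every $j$. The first batch costs at most $n_1$. ∎

### SM2.3 Proofs of Corollary 4.3 and Theorem 4.4

The grid in Corollary 4.3 satisfies $n_1\lesssim\sqrt T$, $n_{i+1}^{3/2}/n_i\lesssim\sqrt T$ and $n_{i+1}/\sqrt{n_i}\lesssim\sqrt T$. Also $n_i\ge T/2$ after $O(\log\log T)$ steps. Theorem 4.2 therefore gives the first bound.

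For the index family, take $\epsilon\asymp n^{-1/(r+2)}$ in (3.1). This gives $\psi(n)\le C_{r,L}n^{-1/(r+2)}+2b_r$ for $n\le T$, which proves the corollary.

For Theorem 4.4(a), the sequence $a_i$ is nondecreasing and $a_1=\theta_1$. Thus $a_{i+1}\le\theta_1+a_i/3\le4a_i/3$ for $i\ge1$. Use $n_i=\lceil T^{\min(a_i,1)}\rceil$, stopping at the first $i$ with $a_i\ge1$. This grid is allowed for large $T$, and
$$\sqrt{n_{i+1}}/n_i\lesssim n_i^{-1/3}\le n_i^{-1/(r+2)}.$$
On $\mathcal P(r,0)$, each summand in Theorem 4.2 is therefore $\lesssim n_{i+1}n_i^{-1/(r+2)}\lesssim T^{\theta_r}$. Also $n_1\lesssim T^{\theta_r}$.

For (b), let $c=(1-a_M)/3$, and suppose the regret is at most $T^{\theta_r+c}$ on every $\mathcal P(r,0)$. Theorem 4.1(a) gives $t_i\lesssim T^{\theta_r+c}(1+t_{i-1})^{1/(r+2)}$ for all $r$. By induction, $t_i\lesssim T^{a_i+2c}$. For large $T$, this contradicts $t_M=T$. ∎

### SM2.4 Proof of Theorem 4.5

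Let the instance lie in $\mathcal P(s,\alpha)$, and reserve $r$ for the algorithm's guess. Let $U_*\in\mathcal U_s$ be as in (3.1). Write $H=H_s$ and $h_j=\lambda_jH$. We may assume that $T$ is large. Since $\alpha\le1$, every $R_r$ is at least $\sqrt T$.

We show by induction over the batches that $r\le s$ and
$$\mathbb P_X(\xi_{f_j}>t)\le B_j\,h_j^{1+\alpha}/t\quad\text{for all }t\ge h_j,\tag{I$_j$}$$
where $B_j=C_2\,j\,\ell^{3s}$ for a constant $C_2$. As $j=O(\log\log T)$, we have $B_j\le\ell^{3s+1}$. Statement (I$_1$) holds because $h_1\ge1\ge\xi_{f_1}$.

Fix a batch of stage $j$, and let $n\asymp n_j$ be the length of Q2 and Q3.

**Step 1: the guarantee of Test 1.** Fix an estimate with error $e$, a partition $\mathcal C_{U',\epsilon}$ with $N\lesssim\epsilon^{-r'}$ cells, and a sign $o$. There are at most $(2T+3)^N$ sets $G$. Each summand in Test 1, taken as zero on non-probes, is bounded by $3$ and has second moment at most $9Q(G)$.

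Apply Bernstein's inequality with exponent $\ell N$ and take a union bound over $G$. With probability at least $1-e^{-\ell/2}$, all the test statistics $\Sigma_G$ satisfy
$$\Big|\Sigma_G-n\int_G(oe-2\epsilon)\,dQ\Big|\le\epsilon nQ(G)+C\ell\epsilon^{-1-r'}.\tag{S6}$$

Suppose the estimate passes under a guess $r\le s$. Take $r'=s$ and $U'=U_*$, and choose
$$\theta_C\in\epsilon\mathbb Z\cap\big[\sup\nolimits_C og+4\epsilon,\ \sup\nolimits_C og+5\epsilon\big).$$
Then $\{oe>6\epsilon\}\subset G\subset\{oe\ge4\epsilon\}$. By (S6), $\Sigma_G\ge\epsilon nQ(G)-C\ell\epsilon^{-1-s}$. Using both signs, we obtain
$$Q(|e|>6\epsilon)\lesssim\ell^2\epsilon^{-2-s}/n_j\qquad(\epsilon\in\mathcal D).\tag{S7}$$

We also record a bound for the sets $S_u$ with $u>w$. If such a set exists, then $w<1$, so $w\ge16\lambda_jH_r$. Its probe probability $\rho$ therefore satisfies
$$n\rho\gtrsim R_r/u^{1+\alpha}.\tag{S8}$$

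**Step 2: the correct guess is never rejected.** Suppose $r=s$, and let $e$ be the error of $f_{U_*}$. By Lemma S2(ii), $|e|\le2\epsilon$ on every cell of $\mathcal C_{U_*,\epsilon}$ with $nQ(C)\ge2\ell/\epsilon^2$. Summing the masses of the other cells gives
$$Q(|e|>t)\lesssim\ell\,t^{-2-s}/n\qquad(t>0).\tag{S9}$$
For $t<4/T$ this bound is trivial.

By (S6) and (S9), for all $r'\ge s$,
$$\Sigma_G\le n\int(|e|-\epsilon)_+\,dQ+C\ell\epsilon^{-1-r'}\lesssim\ell\epsilon^{-1-r'}.$$
Hence Test 1 passes for large $T$.

For Test 2, fix $u>w$. On $S_u$ we have $u/2<\Delta_{f_j}\le u$. By Lemma S1(a), either $\xi_{f_j}>u/16$ or $0<\Delta\le3u$ there. Since $u/16\ge h_j$, Assumption 2 and (I$_j$) give $\mu(S_u)\lesssim\ell^{3s+1}u^\alpha$.

Put $\tau=(u/R_s)^{1/(s+2)}$. Splitting at $|e|=\tau$ and using (S8) and (S9),
$$\int_{S_u}e^2\,d\mu\lesssim\tau^2\mu(S_u)+\ell\,\tau^{-s}u^{1+\alpha}/R_s\lesssim\ell^{3s+1}u^\alpha\tau^2 .$$
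By Lemma S3(a), Test 2 also passes for large $T$.

Thus the guess never exceeds $s$. There are at most $s-1<d$ rejections in total, so every completed stage accepts an estimate.

**Step 3: reducing (I$_{j+1}$) to one scale.** Let $f'$, with error $e'$, be accepted under a guess $r\le s$. Put $\Gamma=\lambda_j/\lambda_{j+1}\ge1$, so that $\Gamma^4=\lambda_{j+1}$. Fix $t\ge h_{j+1}$. By (I$_j$) and $1+\alpha\le2$,
$$\mathbb P_X(\xi_{f_j}>\Gamma^2t)\le B_j\,h_{j+1}^{1+\alpha}/t .$$

Now suppose $\xi_{f'}(x)>t$ and $\xi_{f_j}(x)\le\Gamma^2t$. At the arm $k$ attaining $\xi_{f'}(x)$, we have $|e'|=\xi_{f'}+\Delta_{f'}/2>t$. Lemma S1(a) gives
$$\Delta_{f_j}\le8|e'|+4\xi_{f_j}\le12\Gamma^2|e'|.$$
Also $w\le32h_j\le32\Gamma t$. Hence $u(x,k)\le32\Gamma^2|e'(x,k)|$.

Choose $\epsilon\in\mathcal D$ with $6\epsilon<|e'(x,k)|\le12\epsilon$, and write $P_{u,\epsilon}=\mu(S_u\cap\{|e'|>6\epsilon\})$. We have shown that
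$$\mathbb P_X(\xi_{f'}>t)\le\frac{B_j\,h_{j+1}^{1+\alpha}}t+K\sum_{\epsilon\ge t/12}\ \sum_{u\le384\Gamma^2\epsilon}P_{u,\epsilon}.$$
It suffices to prove, for each pair in this sum,
$$\epsilon P_{u,\epsilon}\lesssim\ell^{3s-1}\,\Gamma^4H^{1+\alpha},\tag{S10}$$
with a constant independent of $C_2$. Indeed, $\Gamma^4H^{1+\alpha}\le h_{j+1}^{1+\alpha}$, there are at most $\ell$ values of $u$, and $\sum_\epsilon1/\epsilon\lesssim1/t$. Then (I$_{j+1}$) follows once $C_2$ is large enough.

**Step 4: proof of (S10).** We have $\epsilon\gtrsim\lambda_{j+1}H$ and $1/n_j\le\lambda_j^{1+\alpha}H^{s+2+\alpha}$. Therefore
$$\epsilon^{-1-s}/n_j\lesssim\lambda_j^{1+\alpha}\lambda_{j+1}^{-1-s}H^{1+\alpha}\le\Gamma^2H^{1+\alpha}.\tag{S11}$$
If $u=w$, then $p=1$ on $S_u$, and (S7) and (S11) give (S10).

Let $u>w$. By (S7), (S8) and $u\lesssim\Gamma^2\epsilon$,
$$\epsilon P_{u,\epsilon}\lesssim\ell^2\Gamma^4E_1,\qquad E_1=\epsilon^{\alpha-s}/R_r.\tag{S12}$$
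If $r=s$, then $E_1\lesssim H^{\alpha-s}H^{s+1}=H^{1+\alpha}$, and (S10) follows.

It remains to treat $r<s$. Put $q=r+2$. Apply Lemma S3(b) to $\mathcal C_{U_*,\epsilon}$, and use Test 2 and (S8). The light pieces have total mass $\lesssim\ell\epsilon^{-s}/n_j$. We obtain
$$\epsilon P_{u,\epsilon}\lesssim\ell^{3r+2}\Gamma^4E_2+\ell\,\Gamma^4\frac{\epsilon^{\alpha-s/2}}{R_r}+\frac{\ell\epsilon^{1-s}}{n_j},\qquad E_2=\epsilon^{\alpha-r/q}R_r^{-2/q}.\tag{S13}$$
The last term is controlled by (S11). For the middle term, $\alpha\le1\le s/2$ and $R_r\ge\sqrt T$ give
$$\epsilon^{\alpha-s/2}/R_r\lesssim H^{\alpha-s/2}H^{(s+2+\alpha)/2}\le H^{1+\alpha}.$$
Since $3r+2\le3s-1$, inequalities (S12) and (S13) reduce (S10) to
$$\min\{E_1,E_2\}\lesssim H^{1+\alpha}.$$

If $\alpha\le r/q$, use $\epsilon\gtrsim H\ge H_r$ to get
$$E_2\lesssim H_r^{\alpha-r/q+2(r+1)/q}=H_r^{1+\alpha}\le H^{1+\alpha}.$$

If $\alpha>r/q$, take the geometric mean of $E_1$ and $E_2$ with weights proportional to $\alpha-r/q$ and $s-\alpha$. The powers of $\epsilon$ cancel, leaving
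$$\min\{E_1,E_2\}\le R_r^{-(2s-r+r\alpha)/(qs-r)}.$$
This is at most $H^{1+\alpha}$ provided that
$$(r+1)(2s-r+r\alpha)(s+2+\alpha)-(1+\alpha)(r+2+\alpha)(qs-r)\ge0 .$$
The left side equals
$$(s-r)\Big[2(r+1)(s-r-1)+(r+2)\big\{2(r+1)-(1+\alpha)^2\big\}\Big].$$
It is nonnegative because $s\ge r+1$, $r\ge1$ and $\alpha\le1$. This proves (S10) and completes the induction.

**Regret upper bound.** Integrating (I$_j$) gives $\mathbb E_X[\xi_{f_j};\,\xi_{f_j}>h_j]\lesssim\ell^{3s+2}h_j^{1+\alpha}$. Every width used in stage $j$ is at most $32h_j$. By Lemma S1(b), the stage costs
$$\lesssim n_j\,\ell^{3s+2}h_j^{1+\alpha}\lesssim\ell^{3s+2}R_s.$$
Summing over the $O(\log\log T)$ stages proves the theorem. ∎

### SM2.5 Supporting Lemmas

**Lemma S1.** Let $f$ be an estimate and $w\in\mathcal D$.

(a) Pointwise, $\Delta\le2\Delta_f+2\xi_f$ and $\Delta_f\le2\Delta+4\xi_f$.

(b) For $\alpha=0$, the per-round regret of $\pi(f,w)$ is at most $4K(w+\mathbb E_X\xi_f)$. Under Assumption 2, for any $h>0$, it is
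$$\lesssim w^{1+\alpha}\log T+h^{1+\alpha}+\mathbb E_X[\xi_f;\,\xi_f>h].$$

*Proof.* Fix $x$, and let $k^*$ and $\hat k$ maximize $g(x,\cdot)$ and $f(x,\cdot)$. By definition, $|e_f(k)|\le\xi_f+\Delta_f(k)/2$. Hence
$$\Delta(k)\le\Delta_f(k)-\Delta_f(k^*)+|e_f(k)|+|e_f(k^*)|\le\tfrac32\Delta_f(k)+2\xi_f,$$
$$\Delta_f(k)\le\Delta(k)+|e_f(\hat k)|+|e_f(k)|\le\Delta(k)+2\xi_f+\tfrac12\Delta_f(k).$$
This proves (a).

If $\Delta(k)>4\xi_f$, then $\Delta_f(k)\ge\Delta(k)/4>0$. Such an arm is pulled only as a probe. The per-round regret is therefore at most
$$\sum_k\mathbb E_X\Big[\Delta(k)\min\big\{1,(4w/\Delta(k))^{1+\alpha}\big\}+\Delta(k)\,1\{\Delta(k)\le4\xi_f\}\Big].$$
This gives the claim for $\alpha=0$.

In general, Assumption 2 shows that the range $\Delta(k)\le4w$, and each of the $O(\log T)$ dyadic ranges above it, contributes $O(w^{1+\alpha})$ to the first term. Splitting the second term according to whether $\xi_f\le h$ gives the rest. ∎

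**Lemma S2.** Each of the following holds with probability at least $1-Ce^{-c\ell}$.

(i) For a fixed $\varphi:\mathcal Z\to[0,1]$,
$$\Big|\int\varphi\,d\hat\mu-\int\varphi\,d\mu\Big|\le\tfrac14\max\Big\{\int\varphi\,d\mu,\ \ell/m\Big\}.$$
In particular, a heavy piece has $\mu(C)/\hat\mu(C)\in[1/2,2]$, and a light piece has $\mu(C)\le2\ell/m$.

(ii) Let a fixed cell $C$ of $\mathcal C$ receive $\nu$ probes in $n$ rounds. If $nQ(C)\ge\ell$, then $\nu\ge nQ(C)/2$. If $\nu\ge1$, their average reward is within $\operatorname{osc}(\mathcal C)+\sqrt{\ell/\nu}$ of $g$ throughout $C$.

*Proof.* Part (i) and the bound on $\nu$ are multiplicative Chernoff bounds. The last claim is Hoeffding's inequality, conditional on the probe locations. ∎

**Lemma S3 (Audit).** Fix the audit's inputs, and write $e=e_f$. Suppose every heavy piece has $\mu(C)/\hat\mu(C)\in[1/2,2]$, and let $\Lambda$ be the union of the light pieces. With probability at least $1-e^{-\ell/8}$:

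(a) $\hat V\le4\int_Se^2\,d\mu$.

(b) If $\operatorname{osc}(\mathcal C)\le\epsilon$, then $\int_{S\setminus\Lambda}(|e|-5\epsilon)_+^2\,d\mu\le32\hat V+64\sigma$.

*Proof.* If $n<2\ell$, then $\hat V=0$ and $\sigma\ge1$, so both claims hold. Assume $n\ge2\ell$.

Sums below run over heavy pieces. Let $\mathbb E_C$ denote expectation over independent $Z,Z'\sim\mu(\cdot\mid C)$, and abbreviate $e=e(Z)$ and $e'=e(Z')$. Put
$$\bar e_C=\mathbb E_Ce,\qquad\gamma_C=\frac{\mu(C)^2}{\hat\mu(C)}\in\big[\tfrac12\mu(C),\,2\mu(C)\big],\qquad A=\sum_C\gamma_C\big(\bar e_C^2+\mathbb E_C\delta^2\big).$$

*Mean.* From (3.2),
$$\mathbb E\kappa=\sum_C\gamma_C\Big\{\bar e_C^2+\mathbb E_C\big[\delta(e-e'-\delta/2)\big]\Big\}.$$
We have $\delta(e-e')\le\delta^2/4+(e-e')^2$ and $\mathbb E_C(e-e')^2=2\mathbb E_Ce^2-2\bar e_C^2$. Thus, for any partition,
$$\mathbb E\kappa\le4\int_Se^2\,d\mu-A/4.\tag{S14}$$

Suppose $\operatorname{osc}(\mathcal C)\le\epsilon$. Whenever $\delta\ne0$, we then have $|e-e'-\delta|\le\epsilon\le|\delta|/4$. Hence
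$$\mathbb E\kappa\ge A/4.\tag{S15}$$
Moreover, $|e-e'|\le|\delta|+5\epsilon$, so $|e|\le|\bar e_C|+\mathbb E_C[|\delta|\mid Z]+5\epsilon$. By Jensen's inequality,
$$\int_{S\setminus\Lambda}(|e|-5\epsilon)_+^2\,d\mu\le4A.\tag{S16}$$

*Variance.* Let $N=K|\mathcal C|$. The numerator in (3.2) is bounded by $4$. Both rounds are probes in $C$ with probability $\rho^2\mu(C)^2$. Therefore $\mathbb E\kappa^2\le64N/\rho^2$.

Let $\kappa_1$ be the conditional expectation of $\kappa$ given the first round. It vanishes unless that round is a probe in a heavy piece $C$. In that case,
$$|\kappa_1|\le\frac{\mu(C)}{\rho\,\hat\mu(C)}\Big(|\bar e_C|+3\,\mathbb E_C[|\delta|\mid Z]\Big).$$
Thus $\mathbb E\kappa_1^2\le C'A/\rho$, with $C'$ universal.

By Hoeffding's variance formula, the U-statistic on a group of $b=\lfloor n/\ell\rfloor$ rounds has variance at most
$$\frac{4\,\mathbb E\kappa_1^2}b+\frac{2\,\mathbb E\kappa^2}{b(b-1)}\le C''\Big(\frac A{b\rho}+\frac N{b^2\rho^2}\Big).$$
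By Chebyshev's inequality and the arithmetic–geometric mean inequality, it lies within $A/8+\sigma$ of $\mathbb E\kappa$ with probability at least $3/4$, provided $C_1$ is large. The $\ell$ groups are independent, so Hoeffding's inequality gives
$$|\mathsf m-\mathbb E\kappa|\le A/8+\sigma$$
with probability at least $1-e^{-\ell/8}$.

On this event, (S14) gives (a). Under the hypothesis of (b), (S15) gives $\hat V\ge A/8-2\sigma$, and (S16) completes the proof. ∎
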